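\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,xcolor}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbf{E}}

\title{Federated Empirical Risk Minimization via Exact Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization (ERM) can be written as a convex program whose $n$ variables form $m$ small blocks, coupled by $d$ linear equations. In federated learning, each block belongs to a different client. The main theorem of Bian, Song and Yin (2023) states that this program can be solved to accuracy $\delta$ in $O(\sqrt{\nu}\log^2 m\log(\nu/\delta))$ iterations of $O(kn)$ words each. Here $\nu$ is the barrier parameter and $k$ is a sketch size of order at least $\sqrt n$. We give a short proof of this theorem, with a simpler algorithm. The Newton step depends on the constraint matrix only through its kernel, and $\sqrt n$ sketches of $\sqrt n$ rows determine that kernel exactly. Hence there is no sketching error to analyze. The proof also removes the factor $\log^2 m$ and all dependence on condition numbers.
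\end{abstract}

\section{Introduction}

Regression, support vector machines and many other learning tasks are instances of Empirical Risk Minimization (ERM). Interior Point Methods (IPM) solve such tasks to high accuracy, with no need for smooth or strongly convex losses~\cite{nn94,lsz19}. In Federated Learning (FL)~\cite{mmr17}, the data are held by clients who talk to a server over slow links and do not upload their raw data.

Bian, Song and Yin~\cite{bsy23} propose an IPM for this setting. They approximate the projection matrix of each Newton step with four sketches. Their argument has three layers: a concentration bound for two-sided sketches, a perturbation bound for a sketched inverse, and the robust central path analysis of~\cite{lsz19}. The sketched inverse exists only when the sketches have at least $d$ rows, so this argument does not cover smaller sketches (Section~\ref{sec:comparison}). We know of no other proof of their theorem.

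\paragraph{Challenges.} A short proof has to answer two questions:
\begin{itemize}
\item \textit{How can small sketches yield a Newton step that has no error?}
\item \textit{How much IPM theory is still needed once the step is exact?}
\end{itemize}
For the first, we sketch the constraints, which never change, and let the server keep what it receives. The theorem allows $\Omega(\sqrt n)$ iterations, and this is enough to collect $n$ sketch rows. For the second, one invariant suffices. We obtain the following result.

\begin{theorem}[Informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Suppose that
\begin{itemize}
\item The program $\min_{Ax=b,\,x\in\prod_{i=1}^m K_i}c^\top x$ has $n$ variables and is split among $m$ clients.
\item Each $K_i$ is a compact convex set of constant dimension with a $\nu_i$-self-concordant barrier, and $\nu=\sum_i\nu_i$.
\item The sketch size is $k\ge\sqrt n$.
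\end{itemize}
Then, with probability one, Algorithm~\ref{alg:main} solves the program to accuracy $\delta$ in $O(\sqrt\nu\log(\nu/\delta))$ iterations of $O(kn)$ words each.
\end{theorem}

Our $k$ is called $b$ or $b_{\max}$ in~\cite{bsy23}. That paper takes it of order $\sqrt n$ in its Section~4.2. In its Section~5 it takes $\epsilon^{-1}\sqrt n\kappa^2\log^3 d$, where $\kappa$ is a condition number. Both choices are covered. The choice $k=\lceil\sqrt n\rceil$ gives $O(n^{3/2})$ words per iteration, which is $O(d^{3/2})$ under their assumption $d\ge n$. Constant block dimension is the standing assumption of~\cite[Section~3.3]{bsy23}. Theorem~\ref{thm:formal} also allows arbitrary blocks for every $k$ at which their algorithm is defined.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the main result of~\cite{bsy23} (their Theorems~1.1 and~D.1) from four short lemmas. The only outside input is a textbook property of barriers, Fact~\ref{fact:sc}. We use no concentration inequality, potential function or dual variable.
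\item We save the factor $\log^2m$, and we assume nothing about the rank or conditioning of $A$.
\item Separately from the proof, we show that with $O(\log n)$-bit words the order $\sqrt n$ of the sketch size cannot be lowered by more than logarithmic factors.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} fixes the model. Section~\ref{sec:ipm} describes the algorithm. Section~\ref{sec:analysis} states the lemmas of the analysis, which are proved in the appendix. Section~\ref{sec:comparison} compares the algorithm with other approaches, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Distributed Optimization Methods.}
Vempala, Wang and Woodruff~\cite{vww20} study the communication complexity of linear systems and linear programs. Their protocol for linear systems sends random combinations of the equations and uses only that the span is preserved. Our sketch serves the same purpose. Ghadiri et al.~\cite{glp24} give a distributed IPM for linear programs and bound its bit complexity. Our lower bound is a rectangle argument~\cite{kn97} for adding vectors held by different players. Bounds of this type are due to Phillips, Verbin and Zhang~\cite{pvz12}.

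\paragraph{Interior Point Methods.}
We use the short-step method of Nesterov and Nemirovskii~\cite{nn94}. Lemma~\ref{lem:step} is its classical analysis, with the constants of Renegar~\cite[Section~2.4]{r01}. Lemma~\ref{lem:gap} is a form of~\cite[Theorem~4.2.7]{n04}. We prove it by adding one term to the differential inequality in~\cite[Theorem~4.2.4]{n04}, which avoids any comparison with the exact central path. The auxiliary program and its starting point come from~\cite[Lemma~D.2]{lsz19}. All of these are proved here in full.

\paragraph{Sketching Technique.}
Mangasarian~\cite{m11,m12} masks the data of a linear program with secret random matrices, obtaining an equivalent program. Sketches of the equality constraints that have fewer rows preserve the optimum approximately~\cite{vpl18,dx26}. Lee, Song and Zhang~\cite[Section~2.4]{lsz19} observe that the $\sqrt n$-row sketches of a whole IPM run stack into about $n$ rows, and use this to precompute them. We use the same count to conclude that the stack loses nothing.

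\section{Background}\label{sec:background}

Section~\ref{sub:notation} sets notation, and Section~\ref{sub:erm} states the problem and the model. Section~\ref{sub:path} recalls barriers and defines the auxiliary program. Section~\ref{sub:newton} defines the Newton step.

\subsection{Notations}\label{sub:notation}

We write $[m]=\{1,\dots,m\}$. A vector $x\in\R^n$ has blocks $x_i\in\R^{n_i}$ for $i\in[m]$. The matrix $A\in\R^{d\times n}$ has the matching column blocks $A_i\in\R^{d\times n_i}$. We set $r:=\min\{n,d\}$. The symbol $\preceq$ denotes the positive semidefinite order. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

\subsection{Empirical Risk Minimization}\label{sub:erm}

Following~\cite{lsz19,bsy23}, we work with the standard form of ERM,
\begin{align}\label{eq:erm}
\mathrm{OPT}:=\min\{c^\top x : Ax=b,\ x\in K\},\qquad K:=\prod_{i=1}^mK_i,
\end{align}
where each $K_i\subset\R^{n_i}$ is compact and convex. Client $i$ holds $A_i$, $c_i$ and a barrier for $K_i$, and must output $x_i$. Some client, say the first, knows $b$. The scalar parameters of the problem are public.

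In one iteration, each client sends a message to the server and receives a reply. The cost of the iteration is the total length of all these messages. As in~\cite{bsy23}, the clients share a random seed, and $A_i$ leaves client $i$ only after multiplication by a sketching matrix. As in the analysis there, arithmetic is exact and each transmitted number counts as one word. Our server does not need the seed.

\subsection{Central Path Method}\label{sub:path}

\begin{definition}[Self-concordant barrier]\label{def:sc}
Let $\phi$ be a $C^3$ function whose domain is the interior of a closed convex set. Assume that its Hessian is positive definite and that $\phi\to\infty$ at the boundary. Write $\|u\|_x:=(u^\top\nabla^2\phi(x)u)^{1/2}$. For $\nu\ge1$, we call $\phi$ a $\nu$-self-concordant barrier for the set if, for all $x\in\dom\phi$ and all $u$,
\begin{align}\label{eq:sc}
|\nabla^3\phi(x)[u,u,u]|\le2\|u\|_x^3,\qquad |\nabla\phi(x)^\top u|\le\sqrt\nu\,\|u\|_x .
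\end{align}
\end{definition}

The requirement $\nu\ge1$ is no restriction, since it holds for every barrier~\cite[Lemma~4.3.1]{n04}.

\begin{fact}[Theorems 4.1.5 and 4.1.6 in \cite{n04}]\label{fact:sc}
Let $\phi$ be a self-concordant barrier, $x\in\dom\phi$ and $\|u\|_x\le\rho<1$. Then $x+u\in\dom\phi$ and
\begin{align*}
(1-\rho)^2\,\nabla^2\phi(x)\preceq\nabla^2\phi(x+u)\preceq(1-\rho)^{-2}\,\nabla^2\phi(x).
\end{align*}
\end{fact}

From now on, $\phi_i$ is a $\nu_i$-self-concordant barrier for $K_i$, $x_i^{(0)}$ is its minimizer, and $\nu=\sum_i\nu_i$. The numbers $L,R>0$ satisfy $\|c\|_2\le L$ and $\|x\|_2\le R$ for all $x\in K$. The accuracy is $\delta\in(0,1)$.

We add a variable $\tau\ge0$, kept by the server, and write $z=(x,\tau)$. Define
\begin{align*}
\ov A:=[\,A\mid b-Ax^{(0)}\,],\qquad
\ov c:=\Big(\frac{\delta}{4LR}\,c,\ 1\Big),\qquad
\Phi(z):=\sum_{i=1}^m\phi_i(x_i)-\log\tau .
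\end{align*}
The auxiliary program minimizes $\ov c^\top z$ subject to $\ov Az=b$ and $z\in K\times\R_{\ge0}$. Set
\begin{align*}
\theta:=\nu+1,\qquad \eta:=\frac1{8\sqrt\theta}.
\end{align*}
Then $\Phi$ is a $\theta$-self-concordant barrier. Indeed, $-\log\tau$ has parameter $1$, and we can sum Eq.~\eqref{eq:sc} over the $m+1$ blocks. The first bound follows from $\sum_i a_i^3\le(\sum_i a_i^2)^{3/2}$, and the second from the Cauchy--Schwarz inequality. The norm $\|\cdot\|_z$ always refers to $\Phi$.

\subsection{Newton Step}\label{sub:newton}

Let $z\in\dom\Phi$ and $t>0$. Put $g:=t\ov c+\nabla\Phi(z)$ and $H:=\nabla^2\Phi(z)$. The Newton step at $(z,t)$ is
\begin{align}\label{eq:newton}
\Delta:=\arg\min_{u\in\ker\ov A}\Big(g^\top u+\frac12u^\top Hu\Big).
\end{align}
It exists and is unique because $H$ is positive definite. Its optimality condition is
\begin{align}\label{eq:opt}
u^\top(g+H\Delta)=0\qquad\text{for all }u\in\ker\ov A .
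\end{align}
The constraints enter Eq.~\eqref{eq:newton} only through $\ker\ov A$, which depends on neither $z$ nor $t$.

\section{IPM under FL}\label{sec:ipm}

Section~\ref{sub:sketch} gives the one property of sketches that we need. Section~\ref{sub:alg} gives the algorithm.

\subsection{Sketching the Kernel}\label{sub:sketch}

\begin{lemma}[The sketch keeps the kernel, proved in Appendix~\ref{app:sketch}]\label{lem:sketch}
Suppose that
\begin{itemize}
\item Program~\eqref{eq:erm} is feasible.
\item $S\in\R^{r\times d}$ has independent standard Gaussian entries.
\end{itemize}
Then $\ker(S\ov A)=\ker\ov A$ with probability one.
\end{lemma}

The AMS sketches used in~\cite{bsy23} work as well; see Remark~\ref{rem:ams}.

\subsection{Our Algorithm}\label{sub:alg}

\begin{algorithm}[!ht]
\caption{Federated ERM with exact Newton steps (Theorem~\ref{thm:informal})}\label{alg:main}
\begin{algorithmic}[1]
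\State The clients draw $S$ from their seed and cut it into $S_1,\dots,S_{\lceil r/k\rceil}$, each with at most $k$ rows.
\For{$j=1\to\lceil r/k\rceil$} \Comment{Sketching iterations}
\State Client $i$ sends $S_jA_i$, together with $x_i^{(0)}$ if $j=1$. Client $1$ also sends $S_jb$.
\EndFor
\State The server forms $S\ov A=[\,SA\mid Sb-(SA)x^{(0)}\,]$.
\State $x\gets x^{(0)}$, $\tau\gets1$, $t\gets1$.
\While{$t<12\theta/\delta^2$} \Comment{Newton iterations}
\State {\color{blue}/* Client $i$ */}
\State Send $g_i\gets t\ov c_i+\nabla\phi_i(x_i)$ and $H_i\gets\nabla^2\phi_i(x_i)$.
\State {\color{blue}/* Server */}
\State $g\gets(g_1,\dots,g_m,\,t-1/\tau)$, $H\gets\diag(H_1,\dots,H_m,\,1/\tau^2)$.
\State $\Delta\gets\arg\min\{g^\top u+\frac12u^\top Hu : S\ov Au=0\}$.
\State Send the block $\Delta_i$ to client $i$, who sets $x_i\gets x_i+\Delta_i$.
\State $\tau\gets\tau+\Delta_{m+1}$. All parties set $t\gets(1+\eta)t$.
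\EndWhile
\State Client $i$ outputs $x_i$.
\end{algorithmic}
\end{algorithm}

\paragraph{Setup.} The clients send $S[A\mid b]$, at the rate of $k$ rows per iteration. These iterations are included in the iteration count.

\paragraph{Local update.} Each client reports the gradient and Hessian of its own block. Neither involves the matrix $A_i$.

\paragraph{Global update.} The server minimizes a quadratic over $\ker(S\ov A)$, which amounts to solving one linear system. Each client receives only its own block of the step.

\paragraph{Communication cost.} A sketching iteration sends $O(kn)$ words. A Newton iteration sends $O(\sum_in_i^2)$ words, which is $O(n)$ for blocks of constant dimension.

\section{Theoretical Analysis}\label{sec:analysis}

By Lemma~\ref{lem:sketch}, the server computes exactly the step in Eq.~\eqref{eq:newton}. We track one invariant.

\begin{definition}[Centered point]\label{def:centered}
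Let $t>0$. A point $z\in\dom\Phi$ is \emph{$t$-centered} if $\ov Az=b$ and
\begin{align*}
|(t\ov c+\nabla\Phi(z))^\top u|\le\frac14\|u\|_z\qquad\text{for all }u\in\ker\ov A .
\end{align*}
\end{definition}

The analysis has three steps:
\begin{itemize}
\item The invariant holds at the start (Lemma~\ref{lem:init}).
\item Each Newton iteration preserves it (Lemma~\ref{lem:step}).
\item It implies near-optimality once $t$ is large (Lemma~\ref{lem:gap}).
\end{itemize}

\begin{lemma}[Initial point, proved in Appendix~\ref{app:ends}]\label{lem:init}
The point $(x^{(0)},1)$ is $1$-centered.
\end{lemma}

\begin{lemma}[One iteration, proved in Appendix~\ref{app:path}]\label{lem:step}
Suppose that
\begin{itemize}
\item $z$ is $t$-centered.
\item $\Delta$ is the Newton step at $(z,t)$.
\end{itemize}
Then $z+\Delta$ is $(1+\eta)t$-centered.
\end{lemma}

\begin{lemma}[Termination, proved in Appendix~\ref{app:ends}]\label{lem:gap}
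Suppose that
\begin{itemize}
\item $z$ is $t$-centered.
\item $y\in K\times\R_{\ge0}$ satisfies $\ov Ay=b$.
\end{itemize}
Then $\ov c^\top(z-y)\le3\theta/t$.
\end{lemma}

Appendix~\ref{app:main} derives the main theorem from these lemmas.

\section{Compared to Other Methods}\label{sec:comparison}

We compare Algorithm~\ref{alg:main} with two other designs. The proof of the main theorem does not use this section.

\textbf{Model 1: sketching inside the inverse.} Let $W$ be the inverse Hessian, and let $R_2,R_3$ be sketches with at most $k$ rows. Algorithm~1 of~\cite{bsy23} inverts the $d\times d$ matrix
\begin{align*}
R_2^\top R_2\,AWA^\top R_3^\top R_3 .
\end{align*}
Its rank is at most $k$, so the algorithm is undefined for $k<d$. For larger $k$, the resulting approximation of the projection matrix is in general not an orthogonal projection, although their Lemma~E.1 treats it as one. For these reasons we prove the existence statement of their theorem with a different algorithm. We make no claim about the convergence of theirs.

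\textbf{Model 2: uploading the data.} The clients could send $A$ itself, which FL forbids. Algorithm~\ref{alg:main} sends only sketches. If the clients keep the seed to themselves, then for every orthogonal $Q\in\R^{d\times d}$, the server's view has the same distribution on $(A,b)$ as on $(QA,Qb)$. This is because the view depends on $(A,b)$ only through $S[A\mid b]$, and $SQ$ is distributed as $S$.

This protection is limited. The server learns $c$, the kernel and an estimate of $A^\top A$, and masking schemes of this kind have known weaknesses~\cite{p13}. If the server is given the seed and $d\le n$, it can recover $A$.

Model~1 has the same exposure. Its server has the seed and receives $R_2A_iW_iA_i^\top R_3^\top$. Whenever the inverse above exists, $R_2$ and $R_3$ are injective, so this message determines $A_iW_iA_i^\top$. For $n_i=1$ it therefore gives $A_i$ up to scale. The next proposition shows that no correct protocol hides $A$ from a server that knows the randomness. It also shows why $k$ must be about $\sqrt n$.

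\begin{proposition}[Proved in Appendix~\ref{app:lower}]\label{prop:lower}
For each even $n$ there is a finite family of instances that differ only in $A$, with $d=m=n$, $\nu=2n$ and $\delta=n^{-4}/12$, such that the following holds. Suppose that on each instance, with probability at least $2/3$, a protocol outputs $x$ with
\begin{align*}
\|Ax-b\|_1\le3\delta\Big(R\sum_{i,j}|A_{i,j}|+\|b\|_1\Big).
\end{align*}
Then:
\begin{itemize}
\item On a uniformly random instance, the messages and the randomness of the protocol determine $A$ with probability at least $1/3$.
\item If the protocol uses $O(\sqrt\nu\log^2m\log(\nu/\delta))$ iterations of $O(kn)$ words, and a word has $O(\log n)$ bits, then $k=\Omega(\sqrt n/\log^4n)$.
\end{itemize}
\end{proposition}

\section{Conclusion and Discussion}\label{sec:conclusion}

The communication budget in the theorem of~\cite{bsy23} is large enough to transmit the kernel of the constraints through sketches. Once this is done, the classical short-step method runs unchanged, at $O(n)$ words per step.

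Like~\cite{bsy23}, we count words and do not analyze rounding. A bit-level analysis in the manner of~\cite{glp24} would be a natural next step. It would also be interesting to hide the kernel from the server at the same cost.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
\begin{itemize}
\item Appendix~\ref{app:sketch} proves the sketching lemma.
\item Appendix~\ref{app:main} states and proves the main theorem.
\item Appendix~\ref{app:path} analyzes one Newton iteration.
\item Appendix~\ref{app:ends} treats the first and the last iterate, which completes the proof.
\item Appendix~\ref{app:lower} proves the lower bound.
\end{itemize}

\section{Basic Properties of the Sketch}\label{app:sketch}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
By feasibility, $b$ lies in the range of $A$. So $\ov A$ has the same range as $A$, and its dimension is at most $r$. Choose $U\in\R^{d\times r}$ with orthonormal columns whose span contains this range. Then $SU$ is an $r\times r$ matrix of independent standard Gaussians. Its determinant is a nonzero polynomial in the entries, so $SU$ is invertible with probability one. In that case $S$ is injective on the range of $\ov A$, which gives $\ker(S\ov A)=\ker\ov A$.
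\end{proof}

\begin{remark}[AMS sketches]\label{rem:ams}
One may instead take $8n$ independent rows of $4$-wise independent uniform signs~\cite{ams99}. For such a row $s$ and any $y\ne0$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Pr[s^\top y\ne0]\ge\E[(s^\top y)^2]^2/\E[(s^\top y)^4]\ge1/3 .
\end{align*}
Let $X_j\le n$ be the dimension of the subspace of the range of $\ov A$ that the first $j$ rows annihilate. While $X_j>0$, the next row lowers it with probability at least $1/3$. Hence $\E[2^{X_{j+1}}-1]\le\frac56\E[2^{X_j}-1]$. So the kernel is preserved except with probability $2^n(5/6)^{8n}\le2^{-n}$. For $k\ge\sqrt n$, sending these rows still takes $O(\sqrt n)$ iterations.
\end{remark}

\section{Main Result}\label{app:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Suppose that
\begin{itemize}
\item Program~\eqref{eq:erm} is feasible, and each $K_i\subset\R^{n_i}$ is compact and convex.
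\item Client $i$ has a $\nu_i$-self-concordant barrier $\phi_i$ for $K_i$ and its minimizer $x_i^{(0)}$. Let $\nu=\sum_i\nu_i$.
\item $\|x\|_2\le R$ for all $x\in K$, $\|c\|_2\le L$, and $\delta\in(0,1)$.
\item Either {\rm(a)} all $n_i=O(1)$ and $k\ge\sqrt n$, or {\rm(b)} the $n_i$ are arbitrary and $k\ge\min\{n,d\}$.
\end{itemize}
Then there is a federated algorithm that uses $O(\sqrt\nu\log(\nu/\delta))$ iterations of $O(kn)$ words each and, with probability one, outputs $x\in K$ with
\begin{align*}
c^\top x\le\mathrm{OPT}+LR\cdot\delta,\qquad
\|Ax-b\|_1\le\delta\Big(R\sum_{i=1}^d\sum_{j=1}^n|A_{i,j}|+\|b\|_1\Big).
\end{align*}
\end{theorem}

\begin{proof}
We run Algorithm~\ref{alg:main}.

{\bf Accuracy.} By Lemma~\ref{lem:sketch}, with probability one every step is the Newton step of Eq.~\eqref{eq:newton}. By Lemmas~\ref{lem:init} and~\ref{lem:step}, the point $z=(x,\tau)$ is $t$-centered whenever the loop condition is tested. In particular, $x\in K$ and $\tau>0$.

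Let $x^*$ be optimal for~\eqref{eq:erm}. At termination $t\ge12\theta/\delta^2$, so Lemma~\ref{lem:gap} with $y=(x^*,0)$ gives
\begin{align*}
\frac{\delta}{4LR}\,c^\top(x-x^*)+\tau\le\frac{\delta^2}4 .
\end{align*}
Since $\tau>0$, we get $c^\top(x-x^*)\le LR\delta$. Since $c^\top(x-x^*)\ge-2LR$, we also get $\tau\le\delta^2/4+\delta/2\le\delta$. The equation $\ov Az=b$ says that $Ax-b=\tau(Ax^{(0)}-b)$. Every coordinate of $x^{(0)}$ has absolute value at most $R$, so the bound on $\|Ax-b\|_1$ follows.

{\bf Iterations.} The number of Newton iterations is
\begin{align*}
\Big\lceil\frac{\log(12\theta/\delta^2)}{\log(1+\eta)}\Big\rceil=O(\sqrt\nu\log(\nu/\delta)).
\end{align*}
The number of sketching iterations is $\lceil r/k\rceil$. In case (a) this is at most $\lceil\sqrt n\rceil=O(\sqrt\nu)$, because $n=O(m)$ and $m\le\nu$. In case (b) it is $1$.

{\bf Words.} A sketching iteration sends at most $k(n+1)+n$ words. A Newton iteration sends $\sum_i(n_i^2+2n_i)$ words, which is $O(n)$ in case (a).

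In case (b) we compute the same step from different messages. Substituting $u=H^{-1/2}p$ in Eq.~\eqref{eq:newton} shows that $\Delta=H^{-1/2}p$, where $p$ is the orthogonal projection of $-H^{-1/2}g$ onto $\ker(S\ov AH^{-1/2})$. So client $i$ sends $SA_iH_i^{-1/2}$ and $H_i^{-1/2}g_i$, and the server supplies the block of $\tau$ itself. The client receives $p_i$ and sets $\Delta_i=H_i^{-1/2}p_i$. This takes $(r+2)n=O(kn)$ words in total.
\end{proof}

\section{Central Path}\label{app:path}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $g$ and $H$ be as in Section~\ref{sub:newton}, and let $z':=z+\Delta$. Eq.~\eqref{eq:opt} with $u=\Delta$ and Definition~\ref{def:centered} give $\|\Delta\|_z^2=-g^\top\Delta\le\frac14\|\Delta\|_z$. So $\|\Delta\|_z\le\frac14$, and $z'\in\dom\Phi$ by Fact~\ref{fact:sc}. Also $\ov Az'=b$, since $\Delta\in\ker\ov A$.

For $s\in[0,1]$, let $E_s:=\nabla^2\Phi(z+s\Delta)-H$. By Fact~\ref{fact:sc}, the eigenvalues of $H^{-1/2}E_sH^{-1/2}$ lie between $(1-s/4)^2-1$ and $(1-s/4)^{-2}-1$. Hence its operator norm is at most $(1-s/4)^{-2}-1$. For $u\in\ker\ov A$, we have
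\begin{align*}
|u^\top(t\ov c+\nabla\Phi(z'))|
=&~|u^\top(\nabla\Phi(z')-\nabla\Phi(z)-H\Delta)|\\
=&~\Big|\int_0^1u^\top E_s\Delta\,\mathrm ds\Big|\\
\le&~\|u\|_z\|\Delta\|_z\int_0^1\big((1-s/4)^{-2}-1\big)\,\mathrm ds\\
\le&~\frac1{12}\|u\|_z\\
\le&~\frac19\|u\|_{z'},
\end{align*}
where the first step is Eq.~\eqref{eq:opt}, the second is the fundamental theorem of calculus, and the third is the operator norm bound. The fourth step holds because the integral equals $1/3$. The last step uses $\|u\|_{z'}\ge\frac34\|u\|_z$, from Fact~\ref{fact:sc}.

Now write $(1+\eta)t\ov c+\nabla\Phi(z')=(1+\eta)(t\ov c+\nabla\Phi(z'))-\eta\nabla\Phi(z')$. By Eq.~\eqref{eq:sc} and $\eta\le1/8$,
\[
|u^\top((1+\eta)t\ov c+\nabla\Phi(z'))|\le\Big(\frac{1+\eta}9+\eta\sqrt\theta\Big)\|u\|_{z'}\le\Big(\frac18+\frac18\Big)\|u\|_{z'} . \qedhere
\]
\end{proof}

\section{Initial Point and Termination}\label{app:ends}

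\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $z=(x^{(0)},1)$. Then $\ov Az=b$ and $\nabla\Phi(z)=(0,-1)$, so $\ov c+\nabla\Phi(z)=(\frac{\delta}{4LR}c,0)$. Take any $u=(v,\sigma)$ with $\|u\|_z<1$. By Fact~\ref{fact:sc}, both $x^{(0)}+v$ and $x^{(0)}-v$ lie in $K$, so $\|v\|_2\le R$. Therefore
\begin{align*}
|(\ov c+\nabla\Phi(z))^\top u|=\frac\delta{4LR}|c^\top v|\le\frac14 .
\end{align*}
The claim follows by scaling $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We may assume that $u:=y-z$ is nonzero. For $s\in[0,1)$, the point $z+su$ lies in $\dom\Phi$ by convexity. On this interval define
\begin{align*}
f(s):=\Phi(z+su),\qquad w(s):=f'(s)+\frac14\sqrt{f''(s)} .
\end{align*}
Since $u\in\ker\ov A$, Definition~\ref{def:centered} gives
\begin{align*}
t\,\ov c^\top(z-y)\le\nabla\Phi(z)^\top u+\frac14\|u\|_z=w(0).
\end{align*}
So it suffices to show that $w(0)\le3\theta$.

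We have $f''>0$, and Eq.~\eqref{eq:sc} gives $|f'''|\le2(f'')^{3/2}$ and $|f'|\le\sqrt{\theta f''}$. Hence
\begin{align*}
w'=f''+\frac{f'''}{8\sqrt{f''}}\ge\frac34f''\ge\frac{w^2}{3\theta},
\end{align*}
where the second step uses the bound on $f'''$, and the third uses $|w|\le\frac54\sqrt{\theta f''}$.

If $w(0)\le0$, we are done. Otherwise $w$ stays positive on $[0,1)$, and $(1/w)'\le-1/(3\theta)$. Thus
\begin{align*}
0<\frac1{w(s)}\le\frac1{w(0)}-\frac s{3\theta}.
\end{align*}
Letting $s\to1$ gives $w(0)\le3\theta$.
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $q=n/2$, and let $\mathbf 1\in\R^q$ be the all-ones vector. For $B\in\{0,1\}^{q\times q}$, take
\begin{align*}
A=\begin{bmatrix}I&0\\B&-I\end{bmatrix},\qquad b=\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\qquad c=0,\qquad K_i=[-n,n].
\end{align*}
Let $\phi_i(x_i)=-\log(n-x_i)-\log(n+x_i)$, $\nu_i=2$, $L=1$ and $R=n^{3/2}$. The point $(\mathbf 1,B\mathbf 1)$ is feasible. A successful output $x=(x',x'')$ satisfies
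\begin{align*}
\|x''-B\mathbf 1\|_\infty\le\|x''-Bx'\|_1+\|x'-\mathbf 1\|_1=\|Ax-b\|_1\le3\delta(n^{7/2}+n)<\frac12 .
\end{align*}
So rounding $x''$ gives $B\mathbf 1$, the sum of the columns of $B$.

{\bf Proof of Part 1.} Fix all the randomness of the protocol, and group the matrices $B$ by the transcript they produce. Each column of $B$ belongs to a different client, and a client's messages depend only on its own input and on earlier messages. So each group is a product $X_1\times\dots\times X_q$ of sets of columns. The output $x''$ is constant on a group, because the inputs of its owners do not depend on $B$.

Suppose that $|X_j|\ge2$ for some $j$. For each choice of the other columns, at most one element of $X_j$ gives the right sum. So the protocol succeeds on at most half of such a group. Let $p$ be the probability, over $B$ and the randomness, that $B$ is alone in its group. Then $2/3\le p+(1-p)/2$, which gives $p\ge1/3$.

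{\bf Proof of Part 2.} By Part 1, some value of the randomness yields at least $2^{q^2}/3$ distinct transcripts. The protocol has $O(\sqrt n\log^3n)$ iterations, so each transcript can be written with $O(kn^{3/2}\log^4n)$ bits. Hence $kn^{3/2}\log^4n=\Omega(n^2)$.
\end{proof}

\end{document}
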